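# Multinomial Selection Corrections Have Nearly Univariate Complexity under Additive Random Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals sort among $K+1$ unordered categories, selection bias is an unknown function of $K$ choice probabilities. Applied work reduces this dimension by assumption. I show that additive random utility already reduces it. Let utilities be unrestricted, let the shocks be independent of the covariates with an unknown tie-free distribution, and let the mean outcome error be a bounded function of the shocks. Up to logarithms, the probability-weighted corrections then have metric entropy of order $1/\tau$ at accuracy $\tau$ for fixed $K$, and of order $K^2$ for fixed small $\tau$. A sieve built from assignment problems attains both bounds, whereas every linear sieve needs order $\tau^{-K}$ terms. Under rank and tail conditions, the correction is estimable at the rate $n^{-1/3}$ for every fixed $K$, up to logarithms and first-stage error. The outcome slopes have a $\sqrt n$-normal estimator if, in addition, a support condition holds, the correction has Hölder smoothness above two, and the first stage is accurate enough. Such a first stage exists whenever utilities are linear in parameters.

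## 1 Introduction

Lee (1983) and Dubin and McFadden (1984) carried Heckman's (1979) selection correction over to choices among many alternatives. Dahl (2002) removed their distributional assumptions by writing the correction as an unknown function of the choice probabilities. With $K+1$ alternatives this function has $K$ arguments, and in his study of migration the alternatives are the U.S. states. He therefore assumed that a few probabilities are sufficient. Restrictions of this kind have been the standard response to the curse of dimensionality ever since (Bourguignon, Fournier and Gurgand, 2007).

Kim (2026) sets ordered and unordered sorting side by side. Under ordered sorting, he observes that a correction with two arguments is generated by one univariate function, so the model supplies its own dimension reduction. Under unordered sorting, he obtains a reduction from further assumptions. One is logit choice with an outcome error that depends in mean only on the chosen category's shock. The other is exchangeability, as in Sheng and Sun (2025), together with a truncation whose bias must be negligible.

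This paper shows that the unordered model also supplies its own dimension reduction. Consider all corrections that additive random utility can generate when the shocks are independent of the covariates and the mean outcome error is bounded by one. Weight each by the probability of the selected category. Theorem 1 shows that, for fixed $K$, this class has the entropy of the Lipschitz functions of one variable, up to logarithms. At fixed small accuracy its entropy is quadratic in $K$, again up to logarithms. No index sufficiency, exchangeability or smoothness is imposed. Series methods cannot exploit this structure: Proposition 1 shows that every linear sieve still suffers the full curse.

The difficulty is that the utilities are neither observed nor identified. As a function of utility differences, the weighted correction is an integral over an orthant, and such functions are known to form a small class. The econometrician sees only its composition with an unknown inverse choice map, which has no uniform modulus of continuity. I avoid approximating that map. I replace the population by finitely many types and assign them optimally to categories with the given shares. Revealed preference shows that the composition of each category is then nearly right, even if the implied utilities are far off.

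The statistical consequences hold under a rank condition and exponential tails. For fixed $K$, the correction is estimable at the univariate rate $n^{-1/3}$, up to logarithms and first-stage error, and the exponent cannot be improved. A second risk bound is polynomial in $K$ (Theorem 2). Under support and first-stage conditions, the slopes have a $\sqrt n$-normal estimator for any fixed $K$ once the correction has smoothness $s>2$ (Theorem 3). By comparison, the series conditions of Das, Newey and Vella (2003) and Kim (2026) tie smoothness to dimension. Kim's general example of admissible rates uses $4K$ derivatives.

The argument draws on several literatures. Choice-probability inversion goes back to Hotz and Miller (1993); see also Berry, Gandhi and Haile (2013) and Norets and Takahashi (2013). Its formulation as optimal transport, for a given shock distribution, is due to Galichon and Salanié (2022) and Chiong, Galichon and Shum (2016). Orthant integrals in known coordinates are studied by Blei, Gao and Li (2007) and Fang, Guntuboyina and Sen (2021). Their approximation by few atoms is a classical discrepancy problem (Beck, 1984; Aistleitner, Bilyk and Nikolov, 2017), of which I prove the variant needed here. Santos (2005) counts the combinatorial types of assignment problems, in the form of regular subdivisions of products of simplices. My restriction to short cycles parallels the short augmenting paths of Hopcroft and Karp (1973).

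The lower bounds adapt devices from Barron (1993) and Liberty, Mitzenmacher, Thaler and Ullman (2016). The slope estimators use the balancing approach of Hirshberg and Wager (2021) and cross-fitting (Chernozhukov et al., 2018). The main contribution is the complexity bound in probability coordinates, uniformly over the shock distribution.

Section 2 describes the model and its complexity. Section 3 treats estimation and inference, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Multinomial Selection Model

### 2.1 The selection correction function

An individual with covariates $Z$ chooses
$$D=\arg\max_{0\le j\le K}\{u_j(Z)+\varepsilon_j\},\qquad K\ge1,$$
where the functions $u_j$ are unknown and unrestricted. Put $T_j=\mathbf 1\{D=j\}$ and $p_j(Z)=E[T_j\mid Z]$. The vector $p(Z)$ lies in the probability simplex $\Delta$. Fix a category $k$. The data are $(Y,D,Z)$, where
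$$Y=T_k\,(X'\beta+V).$$
The regressor $X\in\mathbb R^d$ is a known function of $Z$, and $V$ includes the intercept. The case $X=Z$, with no excluded variable, is allowed.

**Assumption 1.** (i) $\varepsilon$ is independent of $Z$, and each difference $\varepsilon_j-\varepsilon_l$, $j\ne l$, is atomless. (ii) $E|V|<\infty$ and $E[V\mid\varepsilon,Z]=m(\varepsilon)$.

This is the general multinomial model of Kim (2026, Section 2.2), without his requirement of a positive density. For $u\in\mathbb R^{K+1}$, let $D(u)$ be the choice made at utilities $u$, and let $\Psi(u)\in\Delta$ be its distribution.

**Lemma 1.** *Under Assumption 1, the range of $\Psi$ contains the relative interior of $\Delta$, and*
$$\Pr\big[\mathbf 1\{D(u)=k\}\ne\mathbf 1\{D(u')=k\}\big]\le|\Psi(u)-\Psi(u')|_1 .$$
*There is a unique continuous $W:\Delta\to\mathbb R$ with $W(\Psi(u))=E[m(\varepsilon)\mathbf 1\{D(u)=k\}]$. If $|m|\le B$, then $|W|\le B$ and $|W(p)-W(p')|\le B|p-p'|_1$.*

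It follows that
$$E[Y\mid Z]=p_k(Z)X'\beta+W(p(Z)).\tag{2.1}$$
The usual control function in the selected sample is $\lambda(p)=W(p)/p_k$.

Let $\mathcal W_K$ be the set of functions $W$ obtained from all shock distributions with atomless differences and all $|m|\le1$. Equivalently, one may specify a joint law of $(\varepsilon,v)$ with $|v|\le1$ and take $m=E[v\mid\varepsilon]$. Let $H_K(\tau)$ be the logarithm of the smallest number of sup-norm balls of radius $\tau$ that cover $\mathcal W_K$.

### 2.2 An assignment sieve

Take $N$ types. Type $i$ has mass $w_i\ge0$, mean outcome error $v_i\in[-1,1]$ and tastes $e_i\in\mathbb R^{K+1}$, with $\sum_iw_i=1$. A *plan* for $p\in\Delta$ is a nonnegative matrix $(\pi_{ij})$ with row sums $w_i$ and column sums $p_j$. Let $\pi(p)$ maximize $\sum_{ij}\pi_{ij}e_{ij}$ over plans, and define
$$W_{w,v,e}(p)=\sum_{i=1}^Nv_i\,\pi_{ik}(p).\tag{2.2}$$

A *cycle* of length $r\ge2$ consists of distinct types $i_1,\dots,i_r$ and distinct alternatives $j_1,\dots,j_r$. It moves type $i_a$ from $j_a$ to $j_{a+1}$, where $j_{r+1}=j_1$. Its *gain* is $\sum_a(e_{i_aj_{a+1}}-e_{i_aj_a})$. Call $e$ *generic* if no cycle has zero gain. The optimal plan is then unique (Lemma A.1).

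For $2\le L\le K+1$, group the generic arrays by the signs of their gains on cycles of length at most $L$, and keep one array from each group. Let $\mathcal S_{N,L}$ consist of the functions (2.2) with these arrays, with $w_i\in N^{-2}\mathbb Z$ and with $v_i\in N^{-1}\mathbb Z$. This is a finite set. In this section $C$ is an absolute constant, and $c_K,C_K>0$ depend only on $K$.

**Theorem 1 (Complexity of the selection correction).** *For $N\ge2$, put*
$$\eta_N=\min\Big\{C_K\frac{(\log N)^{2K-2}}{N},\ C\sqrt{\frac{K\log(KN)}{N}}\Big\}.$$

*(i) $\mathcal S_{N,L}\subset\mathcal W_K$ and $\log|\mathcal S_{N,L}|\le CNKL\log(KN)$. Every $W\in\mathcal W_K$ is within $5\eta_N+(2/L)\mathbf 1\{L\le K\}$ of a member of $\mathcal S_{N,L}$, uniformly on $\Delta$.*

*(ii) For $0<\tau\le1/20$,*
$$\frac{c_K}{\tau}\le H_K(\tau)\le\frac{C_K}{\tau}\Big(\log\frac1\tau\Big)^{2K-1},\tag{2.3}$$
$$\frac{\lfloor K/2\rfloor^2}{8}\le H_K(\tau)\le\frac{CK^2}{\tau^2}\min\Big\{K,\frac1\tau\Big\}\Big(\log\frac K\tau\Big)^2.\tag{2.4}$$
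*Both upper bounds are attained by nets of the form $\mathcal S_{N,L}$.*

The Lipschitz property in Lemma 1 alone would give entropy of order $\tau^{-K}$. The bound (2.3) removes $K$ from the exponent of $1/\tau$. The bound (2.4) shows that exponential dependence on $K$ has not merely moved into the constant and the logarithm.

### 2.3 Linear sieves

The corrections of Dahl (2002), Das, Newey and Vella (2003) and Kim (2026) are linear combinations of basis functions of the probabilities. No fixed basis achieves the accuracy of Theorem 1 when $K\ge2$.

**Proposition 1.** *For each $K$ there is a $K$-dimensional parallelepiped $R_0$ in the relative interior of $\Delta$ with the following property. For every $s\ge1$ there is $c>0$ such that, for every $N$ and every $N$-dimensional subspace $\mathcal L\subset L^2(R_0)$, some $W\in\mathcal W_K$ with $\|W\|_{C^s(R_0)}\le1$ satisfies*
$$\inf_{h\in\mathcal L}\|W-h\|_{L^2(R_0)}\ge cN^{-s/K}.$$

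The reason is that, on $R_0$, the class contains all small Lipschitz functions of $\theta'p$ for an open set of directions $\theta$. The relevant direction depends on the unknown substitution patterns, so the sieve must adapt to them.

## 3 Estimation and Inference

### 3.1 Two-step sieve estimation

Write $U=X-E[X\mid p(Z)]$ and $Q=E[p_k(Z)UU']$.

**Assumption 2.** The observations are i.i.d. For a known $M\ge2$, $|X|\le M$, $|\beta|\le M$ and $E[\exp(|V|/M)\mid Z]\le2$. The smallest eigenvalue $\sigma$ of $Q$ is positive.

The rank condition is that of Robinson (1988). Kim (2026, Proposition 1) gives conditions under which it holds without excluded variables. From here on, constants may also depend on $M$.

Divide the data into three samples of size $n\ge3$. The first produces any estimator $\hat p(\cdot)$ with values in $\Delta$. Its error is
$$r_n^2=E|\hat p(Z)-p(Z)|_1^2,$$
where $Z$ is a new draw. I abbreviate $p(Z)$ and $\hat p(Z)$ to $p$ and $\hat p$, and write $\|\cdot\|$ for the $L^2$ norm over $Z$.

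Set $B=M\log n$, and let $\bar Y$ be $Y$ truncated at $\pm(M^2+B)$. Put
$$\tau_n=\min\Big\{C_K\Big(\frac{(\log n)^{2K-1}}{n}\Big)^{1/3},\ \Big(\frac{K^2\log^2(Kn)}{n}\Big)^{1/5}\Big\}.$$
Let $\mathcal S$ be the net of Theorem 1 at accuracy $\min(\tau_n,1/20)$. On the second sample, let $(\tilde\beta,\tilde W)$ minimize
$$\sum_i\{\bar Y_i-\hat p_k(Z_i)X_i'b-h(\hat p(Z_i))\}^2$$
over $h\in B\mathcal S$ and over $b$ in a minimal $n^{-1}$-net of $\{|b|\le M\}$.

**Theorem 2 (Rates).** *(i) Under Assumptions 1 and 2,*
$$E\|\tilde W(p)-W(p)\|^2+E|\tilde\beta-\beta|^2\le\frac{C(\log n)^2}{\sigma^2}\Big(\tau_n^2+r_n^2+\frac{d\log n}{n}\Big),$$
*where $C$ depends only on $M$.*

*(ii) For each fixed $K$ and $d$ there is a family of models satisfying these assumptions, with $p(\cdot)$ and $\beta$ known and $\sigma$ fixed, over which every estimator of $W(p)$ has worst-case squared $L^2$ risk at least $cn^{-2/3}$.*

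For example, if $d$ is fixed and $\sigma$ is bounded away from zero, the estimator is consistent whenever $K^2(\log n)^7/n\to0$ and $r_n\log n\to0$.

The first stage need not reintroduce a curse in $K$.

**Proposition 2.** *Suppose the observations are i.i.d., Assumption 1(i) holds, and $u_j(z)=\gamma_j'b(z)$ for a known $b(z)\in\mathbb R^J$. For each $N\ge2$ there is an estimator, using no knowledge of the shock distribution, with*
$$r_n^2\le CK\{\eta_N^2+K(N+J)\log(KNn)/n\}.$$
*For fixed $K$ and $J$, taking $N\asymp n^{1/3}$ gives $r_n=O(n^{-1/3}(\log n)^{2K})$.*

### 3.2 Estimating the slopes without smoothness

Let $E_n$ denote the average over the third sample and $\|\cdot\|_n$ the corresponding $L^2$ norm. For a unit vector $c$ and a bound $A$, choose weights $\hat a\in[-A,A]^n$ to minimize
$$I(a)=M\,|E_n[a\hat p_kX]-c|+B\sup_{h\in\mathcal W_K}|E_n[a\,h(\hat p)]|.$$

**Proposition 3.** *Under Assumptions 1 and 2, if $A\ge2M/\sigma$, then*
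$$E\big|E_n[\hat aY]-c'\beta\big|\le CAB\Big(r_n+\frac{\min\{C_K,\ K^{3/2}\log^2(Kn)\}}{\sqrt n}\Big).$$
*If $|m|\le M$, the construction and the bound also hold with $B=M$.*

Thus, for fixed $K$ and bounded $m$, a first stage with $r_n=O(n^{-1/2})$ gives $\sqrt n$-consistent slopes. No smoothness of $m$, of the shock distribution or of $E[X\mid p]$ is needed.

### 3.3 Inference

A slower first stage requires an adjustment involving $\nabla W$. In this subsection, identify $p$ with $(p_1,\dots,p_K)$ and put $T=(T_1,\dots,T_K)$.

**Assumption 3.** The model, including $K$ and $d$, does not vary with $n$.

(i) The support $R$ of $p(Z)$ is the closure of a Lipschitz domain, on which $p(Z)$ has a density bounded above and away from zero.

(ii) $R$ lies in a known compact convex set $R^+\subset\Delta$ on which $p_k>0$. For some $s>2$, $W$ belongs to the ball $\mathcal H$ of radius $M$ in the Hölder space $C^s(R^+)$.

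(iii) $\hat p$ takes values in $R^+$, and $r_n=O(n^{-\rho_0})$ for some $\rho_0>s/(4s-2)$.

Neither exponent depends on $K$. Because $s>2$ implies $s/(4s-2)<1/3$, the estimator of Proposition 2 satisfies (iii) after projection onto $R^+$.

Choose $\rho$ with $s/(4s-2)<\rho<\min(\rho_0,1/3)$ and put $\delta=n^{-\rho}$. Let $\mathcal H_n$ consist of the members of $\mathcal H$ that are within $2M/n$ of $B\mathcal W_K$, uniformly on $R^+$. Pick any $\hat h$ in
$$\mathcal C=\{h\in\mathcal H_n:\|h(\hat p)-\tilde W(\hat p)\|_n\le\delta\},$$
without using the third sample's choices or outcomes. Let the weights $\hat a_i\in\mathbb R^d$ minimize $E_n[\hat p_k|a|^2]$ subject to
$$\begin{gathered}\max_i|a_i|\le\log n,\qquad|E_n[a\hat p_kX']-I_d|\le\delta,\\ \sup_{h\in\mathcal C}|E_n[a\,(h-\hat h)(\hat p)]|\le\frac1{\sqrt n\log n},\qquad\sup_{g\in\mathcal H}|E_n[a\,g(\hat p)]|\le\frac1{\log n}.\end{gathered}\tag{3.1}$$
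Define
$$\hat\psi=Y-T_kX'\tilde\beta-\hat h(\hat p)-\nabla\hat h(\hat p)'(T-\hat p),\qquad\hat\beta=\tilde\beta+E_n[\hat a\hat\psi].$$
If $\mathcal C$ is empty or (3.1) is infeasible, set $\hat a\hat\psi=0$. Rotate the roles of the three samples. Let $\bar\beta$ and $\hat{\mathcal V}$ be the averages of $\hat\beta$ and of $E_n[\hat a\hat a'\hat\psi^2]$ over the three rotations.

**Theorem 3 (Inference for any fixed number of alternatives).** *Under Assumptions 1–3,*
$$\sqrt{3n}\,(\bar\beta-\beta)=Q^{-1}\frac1{\sqrt{3n}}\sum_{i=1}^{3n}U_i\psi_i+o_p(1)\ \xrightarrow{d}\ N(0,\mathcal V),$$
*where $\psi=Y-T_kX'\beta-W(p)-\nabla W(p)'(T-p)$ and $\mathcal V=Q^{-1}E[UU'\psi^2]Q^{-1}$. Moreover, $\hat{\mathcal V}\to_p\mathcal V$.*

**Remark 1.** Substituting $W=p_k\lambda$ gives
$$\psi=T_k\{Y-X'\beta-\lambda(p)\}-p_k\nabla\lambda(p)'(T-p).$$
The influence function is therefore the one in Kim (2026, Theorem 1) with an unrestricted first stage. Relative to that estimator, the weaker smoothness requirement has no first-order cost.

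## 4 Conclusion

Under additive random utility with shocks independent of the covariates, the multinomial selection correction has $K$ arguments but nearly the complexity of a function of one. The curse of dimensionality that motivates index sufficiency is a property of linear sieves. Under the conditions of Section 3, an assignment sieve avoids it and supports $\sqrt n$ inference on the slopes.

Two questions remain. Evaluating a sieve member is a linear program, but fitting the sieve is nonconvex, and I give no efficient algorithm for the estimators. Also, although the quadratic dependence of the entropy on $K$ is sharp up to logarithms, I have not shown that consistent estimation requires order $K^2$ observations.

## Appendix A: Technical proofs

Minimizers are taken to be measurable selections. I repeatedly use the standard fact that $q$ affine functions on $\mathbb R^t$ have at most $(2q+1)^t$ sign patterns, zeros included.

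### A.1 Revealed preference

*Proof of Lemma 1.* Ties have probability zero. Outside ties, $D(u)=j\ne l=D(u')$ implies $u'_l-u_l>u'_j-u_j$. Let $S=\{j:u'_j-u_j>u'_k-u_k\}$. When utilities move from $u$ to $u'$, everyone who leaves $k$ enters $S$, and nobody leaves $S$. Hence
$$\Pr[D(u)=k\ne D(u')]\le\sum_{j\in S}\{\Psi_j(u')-\Psi_j(u)\}\le\tfrac12|\Psi(u)-\Psi(u')|_1.$$
Exchanging $u$ and $u'$ and adding proves the inequality.

The function $G(u)=E[\max_j(u_j+\varepsilon_j)-\max_j\varepsilon_j]$ is finite and convex, with gradient $\Psi$. Dominated convergence gives $G(tu)/t\to\max_ju_j$ as $t\to\infty$. If $p$ is interior, then $\max_ju_j>p'u$ for every nonzero $u$ with $u_0=0$. Thus $G(u)-p'u$ attains its minimum on $\{u_0=0\}$, and there $\Psi(u)=p$.

The inequality and the integrability of $m$ make $W$ well defined and uniformly continuous on the range of $\Psi$. This range is dense in $\Delta$, so $W$ extends uniquely. The bounds for $|m|\le B$ follow directly. ∎

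### A.2 Assignment problems

**Lemma A.1 (Short cycles).** *If $e$ is generic, $\pi(p)$ is unique and $W_{w,v,e}\in\mathcal W_K$. If generic arrays $e,e'$ give the same sign to every cycle of length at most $L$, then*
$$\|W_{w,v,e}-W_{w,v,e'}\|_\infty\le(2/L)\mathbf 1\{L\le K\}.$$

*Proof.* Represent a cycle $c$ by the matrix $\chi_c$ with entries $+1$ at $(i_a,j_{a+1})$ and $-1$ at $(i_a,j_a)$. The difference of two plans for $p$ has zero row and column sums. Following entries of alternating sign until a vertex repeats produces a cycle. Subtracting such cycles one at a time gives
$$\pi'-\pi=\sum_ct_c\chi_c,\qquad t_c>0,$$
where each nonzero entry of $\chi_c$ has the sign of the same entry of $\pi'-\pi$. Both $\pi+t_c\chi_c$ and $\pi'-t_c\chi_c$ are then plans. In particular, $\pi$ is optimal if and only if no cycle with all $\pi_{i_aj_a}>0$ has positive gain.

Suppose $\pi$ is optimal for $e$ and $\pi'$ for $e'$. Each cycle in the decomposition has negative gain under $e$ and positive gain under $e'$. Taking $e=e'$ proves uniqueness.

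In general, each of these cycles has length $r_c>L$. There are none if $L=K+1$. Otherwise $\sum_c2r_ct_c=|\pi'-\pi|_1\le2$, so $\sum_ct_c\le1/L$. A cycle has at most two entries in column $k$. Therefore $\sum_i|\pi'_{ik}-\pi_{ik}|\le2/L$, which gives the bound.

For membership, draw type $i$ with probability $w_i$, and set $v=v_i$ and $\varepsilon=e_i+t\xi$, with $\xi$ uniform on $[-1,1]^{K+1}$. For any $u$, the matrix $\pi_{ij}=\Pr[\text{type }i,\ D(u)=j]$ is a plan for $\Psi(u)$. If $\pi_{ij}>0$, then $e_{il}-e_{ij}\le u_j-u_l+2t$ for all $l$. A cycle with all $\pi_{i_aj_a}>0$ thus has gain at most $2t(K+1)$. For small $t>0$, not depending on $u$, genericity makes this gain negative. Hence $\pi$ is optimal, and the correction of this model equals $W_{w,v,e}$ on the range of $\Psi$.

Finally, the optimality criterion is preserved under limits of plans, since a positive limiting entry is eventually positive. With uniqueness, this makes $\pi(p)$ continuous. The two functions therefore agree on $\Delta$. ∎

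### A.3 Approximation by finitely many types

Fix a shock distribution $F$ and $|m|\le1$, with correction $W$. Write $F^m(E)=\int_Em\,dF$, $\nu=\sum_iw_i\delta_{e_i}$ and $\nu^v=\sum_iw_iv_i\delta_{e_i}$. For a set $S$ of alternatives, let $E_S(u)$ be the set of taste vectors for which some member of $S$ maximizes utility at $u$. Write $E_j$ for $E_{\{j\}}$, and define the discrepancy
$$\eta=\max\Big\{\sup_{S,u}|(\nu-F)(E_S(u))|,\ \sup_u|(\nu^v-F^m)(E_k(u))|\Big\}.$$

**Lemma A.2 (From utilities to probabilities).** *Let $\pi$ be a plan for $p$ that assigns each type only to alternatives maximizing $u_j+e_{ij}$. Then $|p-\Psi(u)|_1\le2\eta$ and $|\sum_iv_i\pi_{ik}-W(p)|\le5\eta$. Consequently $\|W_{w,v,e}-W\|_\infty\le5\eta$ for generic $e$.*

*Proof.* For every $S$,
$$\sum_{j\in S}p_j\le\nu(E_S(u))\le\sum_{j\in S}\Psi_j(u)+\eta,$$
which gives the first bound.

Let $S$ contain all alternatives except $k$. The types tied between $k$ and another best alternative have mass $\nu(E_k(u))+\nu(E_S(u))-1\le2\eta$. Thus $\sum_iv_i\pi_{ik}$ is within $2\eta$ of $\nu^v(E_k(u))$. That number is within $\eta$ of $W(\Psi(u))$, which is within $2\eta$ of $W(p)$ by Lemma 1.

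By linear programming duality, for each $p\in\Delta$ there are $\phi_i$ and $u_j$ with $\phi_i\ge u_j+e_{ij}$, and with equality wherever $\pi_{ij}(p)>0$. The bound therefore applies to $\pi(p)$. ∎

**Lemma A.3 (Few types suffice).** *For $N\ge2$ there are $N$ types with generic tastes, $w_i\in N^{-2}\mathbb Z$, $v_i\in N^{-1}\mathbb Z$ and $\eta\le\eta_N$.*

*Proof.* Rounding $w$ and $v$ to the grids, keeping $\sum_iw_i=1$, raises $\eta$ by at most $2/N$. I may therefore ignore the grids.

*The bound polynomial in $K$.* Draw $e_i$ independently from $F$, and set $w_i=1/N$ and $v_i=m(e_i)$. Each gain is a sum of independent atomless variables, so $e$ is almost surely generic. Membership of the $N$ points in $E_S(u)$ is determined by $S$ and the signs of at most $N(K+1)^2$ affine functions of $u$. There are at most $\exp\{CK\log(KN)\}$ patterns. Symmetrization and Hoeffding's maximal inequality give $E\eta\le C\sqrt{K\log(KN)/N}$.

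*The bound for fixed $K$.* For each $j$, apply the probability integral transform to each of the $K$ differences $e_l-e_j$, $l\ne j$. This gives coordinates $z_1,\dots,z_K$, depending on $j$, with uniform marginals under $F$. Discard the null set on which some coordinate equals 0 or 1.

Fix an integer $q\ge1$. For each $\ell\in\{0,\dots,q\}^{K-1}$, number the half-open dyadic boxes in $[0,1)^{K-1}$ with side lengths $2^{-\ell_1},\dots,2^{-\ell_{K-1}}$. Put
$$\zeta_{j\ell}=z_K+\text{the number of the box containing }(z_1,\dots,z_{K-1}).$$
When $K=1$ there is a single box. The variable $\zeta_{j\ell}$ is atomless. Cut its range into $2^q$ intervals of equal probability and call their preimages *bins*. Altogether there are $b=(K+1)(q+1)^{K-1}2^q$ bins. For any interval $I$, the set $\{\zeta_{j\ell}\in I\}$ lies between two unions of bins that differ by at most two bins.

For some $c\in[0,1]^K$, the set $E_j(u)$ lies between $\{z<c\}$ and $\{z\le c\}$, with inequalities read coordinatewise. Put $c_l^-=2^{-q}\lfloor2^qc_l\rfloor$ and $c_l^+=\min(1,c_l^-+2^{-q})$. Then
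$$\{z_l<c_l^-\ (l<K),\ z_K<c_K\}\subset E_j(u)\subset\{z_l<c_l^+\ (l<K),\ z_K\le c_K\}.$$
The two outer probabilities differ by at most $K2^{-q}$. Each $[0,c_l^\pm)$ is a disjoint union of at most $q$ dyadic intervals. Each outer set is thus a disjoint union of at most $q^{K-1}$ sets $\{\zeta_{j\ell}\in I\}$. Hence there are sums $f^-,f^+$ of bin indicators with
$$f^-\le\mathbf 1_{E_j(u)}\le f^+,\qquad\int(f^+-f^-)\,dF\le\kappa:=(4q^{K-1}+K)2^{-q}.\tag{A.1}$$

The bins generate a finite partition. To each cell $O$ of positive probability attach $v_O=F^m(O)/F(O)$ and the vector
$$x_O=(\mathbf 1\{O\subset E\},\ v_O\mathbf 1\{O\subset E\})_{E\text{ a bin}}\in\mathbb R^{2b}.$$
The vector $(F(E),F^m(E))_E$ equals $\sum_OF(O)x_O$. By Carathéodory's theorem it is a convex combination $\sum_iw_ix_{O_i}$ of at most $2b+1$ of these vectors. Set $v_i=v_{O_i}$ and draw $e_i$ independently from $F(\cdot\mid O_i)$. Add types of mass zero, drawn from $F$, to reach $N$ types. The tastes are almost surely generic, and $\nu=F$ and $\nu^v=F^m$ on every bin.

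By (A.1), $|(\nu-F)(E_j(u))|\le\kappa$ and $|(\nu^v-F^m)(E_j(u))|\le2\kappa$. Also,
$$1-\sum_{j\notin S}\nu(E_j(u))\le\nu(E_S(u))\le\sum_{j\in S}\nu(E_j(u)),$$
so $\eta\le(K+1)\kappa$. Choose the largest $q$ with $2b+1\le N$. Then $q\le\log_2N$ and $2^{-q}\le C_K(\log N)^{K-1}/N$, which gives the bound. Values of $N$ too small for $q=1$ are covered by enlarging $C_K$. ∎

### A.4 Ridge functions and the proof of Theorem 1

In the next lemma, relabel the alternatives so that $k=0$, and use coordinates $(p_1,\dots,p_K)$.

**Lemma A.4 (Ridge functions).** *There are a cube $R_0$ in the interior of the simplex and a nonempty relatively open set $\Theta\subset\{\theta\in\mathbb R^K:\theta_1=1\}$ with the following property. If $\theta\in\Theta$ and $f:\mathbb R\to\mathbb R$ is Lipschitz with $|f|,|f'|\le1/(4K)$, some $W\in\mathcal W_K$ equals $f(\theta'p)$ on $R_0$. The shock distribution depends only on $\theta$.*

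*Proof.* Let $\theta_j\in(0,1)$ for $j\ge2$. Divide the population into groups indexed by pairs of alternatives. Group $\{0,1\}$ has mass $1/K$. For $j\ge2$, groups $\{1,j\}$ and $\{0,j\}$ have masses $\theta_j/K$ and $(1-\theta_j)/K$. In group $\{j,l\}$ with $j<l$, let $\varepsilon_j$ be uniform on $[-1,1]$, let $\varepsilon_l=0$, and let the other shocks be independent and uniform on $[-4,-3]$.

If $u_0=0$ and $\max_j|u_j|\le1/2$, a member of this group chooses $j$ with probability $(1+u_j-u_l)/2$ and otherwise chooses $l$. With sums over $j\ge2$,
$$2K\Psi_1=1+u_1+\sum\theta_j(1+u_1-u_j),\qquad2K\Psi_j=1+u_j-\theta_ju_1\quad(j\ge2).$$
It follows that
$$2K\,\theta'\Psi=1+2\sum\theta_j+\Big\{1+\sum\theta_j(1-\theta_j)\Big\}u_1.$$
The affine map $u\mapsto\Psi(u)$ is therefore invertible. It depends continuously on $\theta$, so its images contain a common cube $R_0$ for all $\theta$ in a small open set $\Theta$.

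Write $f(\theta'\Psi(u))=g(u_1)$. Then $|g|,|g'|\le1/(4K)$. Let $\varphi=-2Kg'$ on $[-1/2,1/2]$, $\varphi=4Kg(1/2)$ on $(1/2,1]$, and $\varphi=0$ elsewhere. Set $v=\varphi(\varepsilon_0)$ in group $\{0,1\}$ and $v=0$ in the other groups. Then $|v|\le1$ and $W(\Psi(u))=(2K)^{-1}\int_{u_1}^1\varphi=g(u_1)$. ∎

*Proof of Theorem 1.* There are at most $2\{N(K+1)\}^L$ cycles of length at most $L$. Their gains are linear in $N(K+1)$ variables, so they have at most $\exp\{CNKL\log(KN)\}$ sign patterns. There are at most $\{(N^2+1)(2N+1)\}^N$ choices of $(w,v)$. These counts and Lemmas A.1–A.3 prove (i).

For the upper bound in (2.3), take $L=K+1$ and $N$ a large multiple, depending on $K$, of $\tau^{-1}(\log(1/\tau))^{2K-2}$. For (2.4), take $L=\min(K+1,\lceil4/\tau\rceil)$ and $N$ a large absolute multiple of $K\tau^{-2}\log(K/\tau)$.

*Lower bound in (2.3).* Fix $\theta$ in Lemma A.4. For small $\tau$, the interval $\theta'R_0$ holds at least $c_K/\tau$ disjoint triangular bumps of height $3\tau$ and slope $1/(4K)$. Their subset sums are $3\tau$ apart. For the remaining $\tau$, note that $\pm p_k\in\mathcal W_K$ gives $H_K(\tau)\ge\log2$.

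*Lower bound in (2.4).* Let $q=\lfloor K/2\rfloor$, which may be assumed positive. Among the alternatives other than $k$, call $q$ of them *rows* and another $q$ *columns*. Given $\Gamma\in\{\pm1\}^{q\times q}$, create $2q$ types $(i,\iota)$ of equal mass, with $1\le i\le q$ and $\iota=\pm1$. Type $(i,\iota)$ has $v=\iota$. Its taste is 4 for row $i$, $\iota\Gamma_{ij}$ for column $j$, and 0 otherwise. Add independent noise, uniform on $[-1/4,1/4]$, to each taste.

Fix a column $j$ and a set $S$ of rows. Give utility 0 to $k$ and to column $j$, utility $-2$ to the rows outside $S$, and utility $-6$ to everything else. If $i\notin S$, both types $(i,\pm1)$ choose row $i$. If $i\in S$, type $(i,\Gamma_{ij})$ chooses column $j$ and type $(i,-\Gamma_{ij})$ chooses $k$. The resulting probability vector $p^{S,j}$ does not depend on $\Gamma$, and
$$W_\Gamma(p^{S,j})=-\frac1{2q}\sum_{i\in S}\Gamma_{ij}.$$

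By Hoeffding's inequality and greedy packing, there are at least $\exp(q^2/8)$ matrices that pairwise differ in at least $q^2/4$ entries. Any two of them have a column with at least $q/8$ differences of the same sign. Taking $S$ to be those rows shows that their corrections are at least $1/8>2\tau$ apart. ∎

*Proof of Proposition 1.* Let $l$ be the side length of $R_0$. The open cone generated by $\Theta$ contains $2N$ integer vectors $\omega$ with $|\omega|\le C_KN^{1/K}$. For small $c>0$, the functions $cN^{-s/K}\cos(2\pi\omega'p/l)$ have $C^s$ norm at most one and are covered by Lemma A.4. They are orthogonal on $R_0$ and have equal norms. The squared lengths of the projections of $2N$ orthonormal functions on $\mathcal L$ sum to at most $N$. One of the functions therefore keeps at least half its squared norm after its projection is removed. ∎

### A.5 Rates of estimation

The following standard bound is included for completeness.

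**Lemma A.5 (Least squares).** *Let $(O_i,Z_i)$ be i.i.d., where $O$ is a vector with $|O|\le A$, and let $g_0=E[O\mid Z]$. Let $\mathcal G$ consist of functions bounded by $A$, with at most $e^H$ distinct restrictions to any $n$ points. The least-squares estimator over $\mathcal G$ satisfies*
$$E\|\hat g-g_0\|^2\le4\inf_{g\in\mathcal G}\|g-g_0\|^2+CA^2H/n.$$

*Proof.* Here $E_n$ averages over this sample. Put $\xi=O-g_0$ and $\hat f=\hat g-g_0$, and let $f$ range over $\mathcal G-g_0$. For any fixed $f_*$ in this set, the definition of $\hat g$ gives
$$E_n|\hat f|^2\le2E_n[|f_*|^2-2\xi'f_*]+\sup_fE_n[4\xi'f-|f|^2].$$
Given the $Z_i$, Hoeffding's lemma shows that $E\exp\{tnE_n[4\xi'f-|f|^2]\}\le1$ at $t=1/(32A^2)$. The supremum therefore has mean at most $32A^2H/n$.

Next, symmetrization with independent random signs $\varsigma_i$ gives
$$E\sup_f\{\|f\|^2-2E_n|f|^2\}\le E\sup_fE_n[(3\varsigma-1)|f|^2].$$
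The same exponential bound, with $t=1/(18A^2)$, shows that the right side is at most $18A^2H/n$. Combining the two displays proves the claim. ∎

Assumption 2 and Jensen's inequality give $E\exp(|m|/M)\le2$. Hence $E(|m|-B)_+\le2M/n$ and $E[(|V|-B)_+\mid Z]\le2M/n$. Truncating $m$ at $\pm B$ yields $W_B\in B\mathcal W_K$, and
$$\|W-W_B\|_\infty\le2M/n,\qquad|E[Y-\bar Y\mid Z]|\le2M/n.\tag{A.2}$$

*Proof of Theorem 2.* (i) If $\tau_n>1/20$, the bound follows from $|\tilde W|\le B$, $|\tilde\beta|\le M$ and $\sigma\le M^2$. Otherwise, Theorem 1 gives $\log|\mathcal S|\le Cn\tau_n^2$. The net for $b$ has at most $(3Mn)^d$ points.

Every member of $B\mathcal S$ is $B$-Lipschitz. Replacing $\hat p$ by $p$ therefore changes any fitted function by at most $CB|\hat p-p|_1$. Apply Lemma A.5 conditionally on the first sample, and use (2.1) and (A.2). This gives
$$E\|p_kX'(\tilde\beta-\beta)+(\tilde W-W)(p)\|^2\le CB^2(\tau_n^2+r_n^2+d\log n/n).$$

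Put $b=\tilde\beta-\beta$. The function inside the norm is the orthogonal sum of $p_kU'b$ and a function of $p$. The same bound thus holds for $E\|p_kU'b\|^2$. Moreover,
$$\sigma|b|^2\le b'Qb\le2M|b|\,\|p_kU'b\|.$$
This bounds $|b|$, and the triangle inequality then bounds $\|(\tilde W-W)(p)\|$.

(ii) Fix $\theta$ in Lemma A.4. Let $Z=(p,X)$, where $p$ is uniform on $R_0$ and $X$ is independent of $p$, bounded by $M$, and has nonsingular variance. Choose utilities that generate $p$, set $\beta=0$, and let $V\in\{\pm1\}$ have conditional mean $m(\varepsilon)$.

The law of $(D,Z)$ does not depend on $f$. Given $Z$ and $D=k$, the outcome is a random sign with mean $f(\theta'p)/p_k$, and $p_k$ is bounded below. The density of $\theta'p$ is bounded above, and is bounded below on an interval. Place order $n^{1/3}$ disjoint admissible bumps on that interval, each with width and height of order $n^{-1/3}$. Adding or removing one bump changes $W(p)$ by order $1/n$ in squared norm. It changes the law of the sample by a bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $cn^{1/3}/n$. ∎

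*Proof of Proposition 2.* Regress $(T_0,\dots,T_K)$ by least squares on the functions with coordinates
$$z\mapsto\sum_{i=1}^Nw_i\,\mathbf 1\{j\text{ is the first maximizer of }\gamma_l'b(z)+e_{il}\text{ over }l\}.$$
Here $w$ is on the grid, and $\gamma$ and $e$ are unrestricted. By Lemmas A.2 and A.3, one such function is within $2\eta_N$ of $p(z)$ for every $z$.

Given $w$, the values at $n$ points are determined by the signs of at most $nN(K+1)^2$ linear functions of $(K+1)(N+J)$ variables. Apply Lemma A.5 with $H=CK(N+J)\log(KNn)$, and use $|x|_1^2\le(K+1)|x|^2$. ∎

*Proof of Proposition 3.* The weights depend only on the first sample and the covariates. The noise term $E_n[\hat a(Y-E[Y\mid Z])]$ thus has second moment at most $CA^2/n$. By (2.1) and (A.2), the remaining error is at most
$$I(\hat a)+CAB\,E_n|\hat p-p|_1+2AM/n.$$

The weights $a^*=c'Q^{-1}U$ are feasible, so $I(\hat a)\le I(a^*)$. Replacing $\hat p$ by $p$ in $I(a^*)$ costs at most $CAB\,E_n|\hat p-p|_1$. Because $E[a^*p_kX]=c$, the first term of $I(a^*)$ then has mean at most $CA/\sqrt n$.

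Given the vectors $p(Z_i)$, the $a_i^*$ are independent, centered and bounded by $A$. Dudley's entropy bound gives
$$E\sup_{h\in\mathcal W_K}|E_n[a^*h(p)]|\le CA\Big\{\frac1n+\frac1{\sqrt n}\int_{1/n}^1\sqrt{1+H_K(\tau)}\,d\tau\Big\}.$$
By Theorem 1, the integral is at most $C\min\{C_K,K^{3/2}\log^2(Kn)\}$. If $|m|\le M$, no truncation is needed and the argument applies with $B=M$. ∎

### A.6 Inference

Constants in this subsection may depend on the fixed model. Write $\ell_n$ for a constant times a power of $\log n$, and put $a^*=Q^{-1}U$. By (2.3), the set $\mathcal H_n-\mathcal H_n$ has sup-norm entropy at most $\ell_n/\tau$ on $R^+$ for $n^{-2/3}\le\tau\le1$. Define
$$\mathcal F=\{f\in\mathcal H_n-\mathcal H_n:\|f(p)\|_n\le3\delta\}.$$

**Lemma A.6 (Local bounds).** *Under Assumptions 1–3, for some $c>0$,*
$$\sup_{f\in\mathcal F}\|\nabla f(p)\|_n=O_p(\delta^{1-1/s}),$$
$$\sup_{f\in\mathcal F}\big\{E_n|f(\hat p)-f(p)|+|E_n[a^*f(p)]|\big\}=O_p(n^{-1/2-c}).$$

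*Proof.* Let $f\in4\mathcal H$ and $x\in R$. For all $t$ below a constant, the set $R_{x,t}=\{y\in R:|y-x|\le t\}$ contains a ball of radius proportional to $t$. On this set, $f$ is within $Ct^s$ of its Taylor polynomial at $x$. Equivalence of norms on polynomials gives
$$|\nabla f(x)|^2\le Ct^{-2}\Big(t^{-K}\int_{R_{x,t}}f^2+t^{2s}\Big).$$
Integrating or maximizing over $x$, and then choosing $t$, yields
$$\|\nabla f\|_{L^q(R)}\le C\|f\|_{L^q(R)}^{1-1/s},\qquad q=2,\infty.\tag{A.3}$$

Take a sup-norm $\delta$-net inside $\mathcal H_n-\mathcal H_n$. Its log cardinality is at most $\ell_n/\delta=o(n\delta^2)$, because $\rho<1/3$. By Bernstein's inequality, with probability tending to one every member $g$ satisfies
$$\|g(p)\|^2\le2\|g(p)\|_n^2+\delta^2,\qquad\|\nabla g(p)\|_n^2\le2\|\nabla g(p)\|^2+\delta^2.$$
If $g$ is the member nearest to $f\in\mathcal F$, then $\|g(p)\|_n\le4\delta$. The density bounds and (A.3) with $q=2$ give $\|\nabla g(p)\|_n\le C\delta^{1-1/s}$. Applying (A.3) with $q=\infty$ to $f-g$ proves the first claim.

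Markov's inequality gives $\|\hat p-p\|_n=o_p(\delta)$. Taylor expansion on the convex set $R^+$ then gives $\sup_{\mathcal F}E_n|f(\hat p)-f(p)|=O_p(\delta^{2-1/s})$. The choice of $\rho$ ensures that $\rho(2-1/s)>1/2$.

Finally, condition on the vectors $p(Z_i)$. This fixes $\mathcal F$ and leaves the $a_i^*$ independent, centered and bounded. Hoeffding's maximal inequality on a $\tau$-net inside $\mathcal F$ gives
$$\sup_{\mathcal F}|E_n[a^*f(p)]|=O_p\big(\tau+\delta\sqrt{\ell_n/(n\tau)}\big).$$
Take $\tau=(\delta^2/n)^{1/3}$. Since $\rho>1/4$, this is $O_p(n^{-1/2-c})$. ∎

*Proof of Theorem 3.* Consider one rotation.

*Feasibility.* Theorem 2, the Lipschitz bounds and Markov's inequality show that $|\tilde\beta-\beta|$, $\|\hat p-p\|_n$ and $\|(\tilde W-W)(\hat p)\|_n$ are $o_p(\delta)$. By (A.2), $W\in\mathcal H_n$. With probability tending to one, therefore, $W\in\mathcal C$ and $\mathcal C-\mathcal C\subset\mathcal F$.

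The weights $a^*$ satisfy (3.1) with probability tending to one. They are bounded, and $E[a^*p_kX']=I_d$ gives the second constraint. Lemma A.6 gives the third. For the fourth, $\mathcal H$ is a bounded Lipschitz class with entropy at most $C\tau^{-K}$. The last argument of Lemma A.6 then gives $\sup_{\mathcal H}|E_n[a^*g(\hat p)]|=O_p(n^{-1/(K+2)}+\delta)$.

*Convergence of the weights.* Minimality gives
$$E_n[\hat p_k|\hat a|^2]\le E_n[\hat p_k|a^*|^2]=\operatorname{tr}Q^{-1}+o_p(1).$$
Since $\hat p_k$ is bounded below, $\|\hat a\|_n\le C$ with probability tending to one. Write $\Pi(p)=E[X\mid p]$. The second constraint gives
$$E_n[\hat p_k\hat a'a^*]=\operatorname{tr}Q^{-1}-E_n[\hat a'\hat p_kQ^{-1}\Pi(p)]+o_p(1).$$

For any $t>0$, choose a vector of polynomials $g$ with $\|g(p)-p_kQ^{-1}\Pi(p)\|\le t$. The fourth constraint gives $E_n[\hat a'g(\hat p)]=o_p(1)$. The middle term above is therefore at most $Ct+o_p(1)$ in absolute value, and hence is $o_p(1)$. Expanding $E_n[\hat p_k|\hat a-a^*|^2]$ now shows that $\|\hat a-a^*\|_n=o_p(1)$.

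*Bias.* Condition on the first two samples and on the covariates of the third. This fixes $\hat a$, $\hat h$, $\hat p$ and $\tilde\beta$. By (2.1) and Taylor expansion, the conditional mean of $\hat\psi$ is
$$\mu=p_kX'(\beta-\tilde\beta)+(W-\hat h)(p)+O(|\hat p-p|^2).$$
Lemma A.6 and $|\hat a_i|\le\log n$ give
$$\tilde\beta-\beta+E_n[\hat a\mu]=(I_d-E_n[\hat ap_kX'])(\tilde\beta-\beta)+E_n[\hat a\,(W-\hat h)(\hat p)]+o_p(n^{-1/2}).$$
The first term on the right is $O_p(\delta^2\log n)=o_p(n^{-1/2})$. The second is $o_p(n^{-1/2})$ by the third constraint, because $W\in\mathcal C$.

*Noise.* Direct subtraction gives
$$\hat\psi-\mu-\psi=(T_k-p_k)X'(\beta-\tilde\beta)+\{\nabla W(p)-\nabla\hat h(\hat p)\}'(T-p).$$
These terms are conditionally independent and centered. By Lemma A.6 and the bounded second derivatives of $\hat h$, their coefficients have empirical norm $O_p(\delta^{1-1/s})$. Also, $E[\psi\mid Z]=0$ and $E[\psi^2\mid Z]\le C$. The conditional second moment of $\sqrt n\,E_n[\hat a(\hat\psi-\mu)-a^*\psi]$ is thus at most
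$$O_p(\delta^{2-2/s}\log^2n)+C\|\hat a-a^*\|_n^2=o_p(1).$$
Hence $\hat\beta-\beta=E_n[a^*\psi]+o_p(n^{-1/2})$. Averaging over the rotations and applying the central limit theorem proves the expansion and the limit.

*Variance.* The same bounds give $\|\hat\psi-\psi\|_n=O_p(\delta^{1-1/s})$. Markov's inequality, applied conditionally, gives $E_n[|\hat a-a^*|^2\psi^2]=o_p(1)$. Therefore $\|\hat a\hat\psi-a^*\psi\|_n=o_p(1)$. The Cauchy–Schwarz inequality and the law of large numbers yield $\hat{\mathcal V}\to_p\mathcal V$. ∎
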